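# Sharp and Rank-Adaptive Delay Bounds for Nonstochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper sharpens the regret bounds for nonstochastic linear bandits with delayed feedback. For dimension $m$, horizon $T$ and delay $d$, Ito et al. (2020) obtained regret $\tilde O(m\sqrt T+\sqrt{mdT})$. We propose an algorithm with expected regret

$$O\Big(m\sqrt{T\log(2+T/m^2)}+\sqrt{r\log(\mathrm em/r)\,dT}\Big),$$

where $r\le m$ is the rank of the loss sequence. The algorithm knows neither $r$ nor the span of the losses, and the adversary may be adaptive. Even for $r=m$ this improves the earlier bound, since the delay term becomes optimal up to a constant and no lower-order term remains. The guarantee extends to approximately low-rank losses and improves further when the losses vary slowly. A lower bound shows that the delay term is tight within a factor $O(\sqrt{\log(\mathrm em/r)})$. For sets of $2^{O(m)}$ actions, a second algorithm removes every logarithm, so the worst-case minimax regret over such sets is $\Theta(\min\{T,\sqrt{m(m+d)T}\})$.

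## 1 Introduction

In a nonstochastic linear bandit, a player repeatedly selects a point $a_t$ of a set $\mathcal A\subseteq\mathbb R^m$. The player pays $\ell_t^\top a_t\in[-1,1]$ for a vector $\ell_t$ chosen by an adversary, and learns only this number. Over $T$ rounds, regret $O(m\sqrt{T\log T})$ is attainable [3], and $\Omega(m\sqrt T)$ is unavoidable on some action sets [7].

Outcomes are often reported late. When each one arrives after $d$ rounds, Ito et al. [16] proved

$$\mathbf E[R_T]=O\Big(\sqrt{m(m+d)T\log T}+m(d\sqrt m+m)\log^3(dmT)\Big),\tag{1}$$

together with a lower bound of $\Omega(\min\{T,\sqrt{m(m+d)T}\})$ on the hypercube.

Two questions remain. The first concerns the worst case. Bound (1) loses a factor $\sqrt{\log T}$ even when delay is the dominant cost, and its second term can lose a power of $m$. For example, at $d=m^2$ and $T=m^{7/2}$ it is trivial, whereas the lower bound is of order $T/m^{1/4}$.

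The second question is whether the product $md$ must be paid on every loss sequence. Actions may have many features while the environment moves along only a few unknown directions. One would like to pay for delay only in those directions.

**Table 1:** Orders of regret with delay $d$. Here $H=\log(2+T/m^2)$, and all bounds are capped at $T$.

| Setting | Upper bound of [16] | This paper | Lower bound |
|---|---|---|---|
| Any compact set | (1) | $m\sqrt{TH}+\sqrt{mdT}$ **[Theorem 1]** | $m\sqrt T+\sqrt{mdT}$ [16] |
| Losses of unknown rank $r$ | (1) | $m\sqrt{TH}+\sqrt{r\log(\mathrm em/r)dT}$ **[Theorem 1]** | $\sqrt{rdT}$ **[Theorem 2]** |
| $2^{O(m)}$ actions | (1) | $m\sqrt T+\sqrt{mdT}$ **[Theorem 3]** | $m\sqrt T+\sqrt{mdT}$ [16] |

### Our contribution

We bound the cost of delay by a quantity that depends on the loss sequence. Write $\|\ell\|=\max_{a\in\mathcal A}|\ell^\top a|$, and let $\operatorname{dist}$ denote distance in this norm. Set $\ell_t=0$ for $t\notin[T]$ and $n=\lceil T/d\rceil$. Define the block losses and their increments by

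$$L_k=\sum_{t=(k-1)d+1}^{kd}\ell_t,\qquad \Delta_k=L_k-L_{k-2}.$$

Block $k-2$ is the latest block whose feedback is complete when block $k$ begins. With $\kappa(r)=r\log(\mathrm em/r)$ and $\kappa(0)=0$, put

$$\Psi=\min_{\mathcal I,\,W}\left\{\sum_{k\in\mathcal I}\|\Delta_k\|+\sqrt{\sum_{k\in[n]\setminus\mathcal I}\Big(\kappa(\dim W)\,\|\Delta_k\|^2+m\operatorname{dist}(\Delta_k,W)^2\Big)}\right\}.\tag{2}$$

The minimum ranges over all sets $\mathcal I\subseteq[n]$ of exceptional blocks and all linear subspaces $W\subseteq\mathbb R^m$.

**Theorem 1.** *For every compact action set and every adaptive adversary, Algorithm 1, given only $\mathcal A$, $T$ and $d$, satisfies*

$$\mathbf E[R_T]\le C\Big(m\sqrt{T\log(2+T/m^2)}+\mathbf E[\Psi]\Big),$$

*where $C$ is a universal constant.*

To interpret this, suppose that the block losses lie in a subspace $W$ of dimension $r$. Let $P=\sum_{t<T}\|\ell_{t+1}-\ell_t\|$ be the path length. We have $\|\Delta_k\|\le2d$, $nd\le2T$, and $\sum_k\|\Delta_k\|\le\sum_t\|\ell_t-\ell_{t-2d}\|\le2d(P+2)$. Taking $\mathcal I=\emptyset$ or $\mathcal I=[n]$ gives

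$$\Psi\le\min\Big\{\sqrt{8\kappa(r)dT},\ \ 2d\sqrt{\kappa(r)(P+2)},\ \ 2d(P+2)\Big\}.\tag{3}$$

One algorithm therefore has all of the following guarantees.

- **Arbitrary losses.** Since $\kappa(m)=m$, delay costs $O(\sqrt{mdT})$. The regret bound is never worse than (1), up to a constant. It matches the lower bound of [16] up to a constant whenever $d\ge mH$.
- **Low rank.** The dimension enters the delay term only through $\log(\mathrm em/r)$. For constant $r$ and large $d$, this improves (1) by a factor of nearly $\sqrt m$.
- **Slow variation.** For bounded path length, delay costs $O(d)$, independently of $m$ and $T$. Fluctuations that cancel within each block do not contribute to $\Psi$ at all.

The dependence on rank and variation is nearly optimal.

**Theorem 2.** *Let $\mathcal A=\{-1,1\}^m$, $T=nd$, $r\in[m]$ and $d\ge b_1\ge\dots\ge b_n\ge0$. For every algorithm there is a fixed loss sequence of rank at most $r$, with $\|\Delta_k\|\le b_k$ for all $k\in[n]$, on which*

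$$\mathbf E[R_T]\ge\frac{\beta}{13},\qquad\text{where}\quad\beta=\sum_{k\le r}b_k+\sqrt{r\sum_{k>r}b_k^2}.$$

*Every sequence satisfying these constraints has $\Psi\le\beta\sqrt{\log(\mathrm em/r)}$.*

The analysis in [16] shows that the sampling distribution changes little over $d$ rounds, which restricts the learning rate. Our analysis needs no such stability. Algorithm 1 is a Newton-type method whose quadratic regularizer has two growing parts. One absorbs the estimation noise and is paid for by an exploration bonus. The other grows along denoised estimates of $\Delta_k$ and pays for the delay.

The main obstacle is that bandit estimates can have full rank even when the losses have rank one. We overcome it with a potential function that measures progress only in the unknown subspace $W$ (Lemma 3).

For finite action sets we can also sharpen the first term, with high probability.

**Theorem 3.** *Let $|\mathcal A|=K$, $\rho=\min\{m,\log(3K)\}$ and $\zeta\in(0,1)$. There is an algorithm that, against every adaptive adversary and with probability at least $1-\zeta$, satisfies*

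$$R_T\le24\sqrt{mT\log(5K/\zeta)}+8\sqrt{\rho\,dT}.$$

*With a tuning independent of $\zeta$, it satisfies $\mathbf E[R_T]=O(\sqrt{mT\log(5K)}+\sqrt{\rho\,dT})$.*

For $K=2^{O(m)}$, which covers all combinatorial sets $\mathcal A\subseteq\{0,1\}^m$, this is $O(\sqrt{m(m+d)T})$. Hence the hypercube lower bound of [16] is tight up to a universal constant for all $m$, $d$ and $T$.

## 2 Related Work

Delayed multi-armed bandits were studied by Cesa-Bianchi et al. [5], and their minimax rate was attained by Zimmert and Seldin [26]. For linear bandits, work after [16] allows round-dependent delays with total $D$, at the price of a worse dependence on $m$. Huang et al. [15] obtain $\tilde O(m^{3/2}\sqrt T+m^2\sqrt D)$. Van der Hoeven et al. [14] obtain $\tilde O(m^{3/2}\sqrt T+\sqrt D)$ under a Euclidean normalization of actions and losses. Like [14, 26], we use separate regularizers for noise and delay.

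For stationary stochastic losses, Schlisselberg et al. [22] obtain $O(\sqrt{mT\log(KT)}+d)$ by elimination. Theorem 1 gives the same $O(d)$ delay term while retaining an adversarial guarantee. For multi-armed bandits, algorithms that handle both regimes are known [19]. In that setting, Bar-On and Mansour [2] relate regret to the accuracy of provisional observations, and Baghi [1] proves a drift-dependent lower bound.

With full information, optimistic updates exploit slow variation [6, 21], including under delay [9, 10]. Adaptation to unknown rank with full information was studied by Hazan et al. [13], and Koren and Livni [18] obtained regret $\tilde O(\sqrt{rT})$. We know of no earlier rank-adaptive delay bound under bandit feedback.

Several of our ingredients come from earlier work:

- Interleaving learners is due to Weinberger and Ordentlich [24].
- Growing quadratic regularizers come from the online Newton step [12]. A bandit version with bonuses appears in [11].
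- Variance bonuses and the log-determinant barrier for linear bandits follow Zimmert and Lattimore [25].
- Increasing the regularization by an observed gap follows [8, 10, 20].
- The clipped estimator of Section 4.3 is in the style of Catoni [4].

## 3 Problem Settings

The player knows a compact set $\mathcal A$ that spans $\mathbb R^m$, and integers $1\le d\le T$. In round $t$, the adversary selects $\ell_t$ with $\|\ell_t\|\le1$, possibly depending on the entire past. Without seeing it, the player draws $a_t\in\mathcal A$. An observation $y_t\in[-1,1]$ with

$$\mathbf E[y_t\mid\text{past},\ell_t,a_t]=\ell_t^\top a_t$$

is delivered at the end of round $t+d$. The regret is $R_T=\sum_{t=1}^T\ell_t^\top(a_t-a^*)$, where $a^*$ minimizes the realized total loss over $\mathcal A$.

The model of [16] is the case of an oblivious adversary and $y_t=\ell_t^\top a_t$. Stochastic linear bandits with bounded observations are the case of constant $\ell_t$. We complete the last block with fictitious rounds in which $\ell_t=0$ and $y_t=0$.

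## 4 Algorithms and Regret Upper Bounds

### 4.1 Preliminary

**Two learners.** One learner plays the odd blocks and another plays the even blocks. Each receives all feedback from one of its blocks before its next block starts. We bound the regret of each learner against $a^*$ and add the two bounds.

Fix a learner, with blocks $B_1,\dots,B_J$. Then $dJ\le T$, because either $n=1$ and $d=T$, or $J\le n-1$. Put

$$g_j=\sum_{t\in B_j}\ell_t,\qquad g_0=0,\qquad\delta_j=g_j-g_{j-1}.$$

The $\delta_j$ are the vectors $\Delta_k$ of one parity. Let $\mathcal F_j$ be the full history of the game before $B_j$, including losses and undelivered observations. Throughout $B_j$, the learner draws its actions independently from an $\mathcal F_j$-measurable distribution $p_j$.

**Moments.** For a distribution $p$ on $\mathcal A$, let $\mu(p)=\mathbf E_p[a]$ and $S(p)=\mathbf E_p[aa^\top]$. We abbreviate $\mu_j=\mu(p_j)$ and $S_j=S(p_j)$, and write $\|x\|_A^2=x^\top Ax$.

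By the Kiefer–Wolfowitz theorem [17], there is a finitely supported distribution $\pi$ such that $M=S(\pi)^{-1}$ satisfies the first of the inequalities

$$\|a\|_M^2\le m\quad(a\in\mathcal A),\qquad\|z\|_{M^{-1}}\le\|z\|\quad(z\in\mathbb R^m).\tag{4}$$

The second holds because $\|z\|_{M^{-1}}^2=\mathbf E_\pi[(z^\top a)^2]$.

**Divergences.** The Bregman divergence of $-\log\det S(p)$ is

$$D_{\rm ld}(p,q)=\operatorname{tr}\big(S(q)^{-1}S(p)\big)-m-\log\det\big(S(q)^{-1}S(p)\big).$$

Applying $x\le2(x-1-\log x)+2$ to each eigenvalue of $S(q)^{-1}S(p)$ gives

$$\operatorname{tr}\big(S(q)^{-1}S(p)\big)\le2D_{\rm ld}(p,q)+2m.\tag{5}$$

We also use the standard three-point inequality. Let $D$ be a Bregman divergence, let $f$ be linear, and let $p^+$ minimize $f(\cdot)+D(\cdot,q)$ over a convex set. Then every $u$ in that set satisfies

$$f(p^+)-f(u)\le D(u,q)-D(u,p^+)-D(p^+,q).\tag{6}$$

### 4.2 Algorithm for general action sets

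Set

$$H=\log(2+T/m^2),\qquad\eta=\sqrt{H/T},\qquad\alpha=\min\{1,m/\sqrt T\}.$$

Let $\mathcal X$ consist of all mixtures $(1-\alpha)p+\alpha\pi$. Only the pairs $(\mu(p),S(p))$ matter for $p\in\mathcal X$. They form a compact convex set on which $S(p)\succeq\alpha S(\pi)$, and each pair is realized by a finitely supported distribution.

---

**Algorithm 1** (run separately on the odd and the even blocks)

Initialize $p_1=\pi$, $\hat g_0=0$, $G_0=\eta TM$ and $Q_1=0$. For $j=1,\dots,J$:

1. Play from $p_j$ during $B_j$. When the feedback is complete, set
$$\hat g_j=\sum_{t\in B_j}y_tS_j^{-1}a_t,\qquad w_j=\hat g_j-\hat g_{j-1}.$$
2. Set $G_j=G_{j-1}+\eta dS_j^{-1}$, $V_j=G_j+Q_j$, and
$$D_j(p,q)=4\eta d\,D_{\rm ld}(p,q)+\tfrac12\|\mu(p)-\mu(q)\|_{V_j}^2.$$
3. Choose
$$p_{j+1}\in\operatorname*{argmin}_{p\in\mathcal X}\Big\{(\hat g_j+w_j)^\top\mu(p)-2\eta d\operatorname{tr}\big(S_j^{-1}S(p)\big)+D_j(p,p_j)\Big\}.$$
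4. Compute the *gap* and the *denoised increment*:
$$\gamma_j=\min_{z\in\mathbb R^m}\Big\{2\|z\|+\tfrac12\|w_j-z\|_{V_j^{-1}}^2\Big\},\qquad z_j\in\operatorname{argmin}\Big\{\|z\|:\|w_j-z\|_{V_j^{-1}}^2\le\frac{\gamma_j}{18}\Big\}.$$
5. If $w_j=0$, set $Q_{j+1}=Q_j$. Otherwise set
$$Q_{j+1}=Q_j+\gamma_j\left(\frac Mm+\frac{z_jz_j^\top}{\|z_j\|^2}\right).$$

---

Taking $z=0$ in the definition of $\gamma_j$ gives $\|w_j\|_{V_j^{-1}}^2\ge2\gamma_j$. Thus $w_j\ne0$ implies $\gamma_j>0$ and $z_j\ne0$, and Step 5 is well defined.

Define

$$\epsilon_j=\hat g_j-g_j,\qquad N=\sum_{j=1}^J\|\epsilon_j\|_{G_j^{-1}}^2,\qquad\Gamma=\sum_{j=1}^J\gamma_j.$$

The analysis rests on three lemmas, proved in Appendix A. The first bounds the regret for the estimated losses.

**Lemma 1.** *On every sample path and for every $u\in\mathcal X$,*

$$\sum_{j=1}^J\hat g_j^\top(\mu_j-\mu(u))\le4\eta d\,D_{\rm ld}(u,\pi)+8\eta mT+5\Gamma-\|\mu(u)\|_{G_J}^2.$$

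The second bounds the noise independently of $d$.

**Lemma 2.** *We have $\mathbf E[\epsilon_j\mid\mathcal F_j]=0$ and*

$$\mathbf E\Big\|\sum_{j=1}^J\epsilon_j\Big\|_{G_J^{-1}}^2\le\mathbf E[N]\le\frac{mH}{\eta}.$$

The third separates the observed gaps into noise and true variation. This is where the rank enters.

**Lemma 3.** *On every sample path, $\Gamma\le70\Psi+150N$ and $\max_j\|\delta_j\|\le\Psi$.*

**Proof of Theorem 1.** Let $\theta=\max\{\alpha,J^{-2}\}$ and $u=(1-\theta)\mathbf 1_{a^*}+\theta\pi\in\mathcal X$, where $\mathbf 1_{a^*}$ is the point mass at $a^*$. By (4) and $S(u)\succeq\theta S(\pi)$,

$$D_{\rm ld}(u,\pi)\le m\log(1/\theta)\le2m\log J\le mJ.$$

Since $g_j=\sum_{i\le j}\delta_i$, Lemma 3 gives $\|\sum_jg_j\|\le\min\{T,J^2\Psi\}$. Hence

$$\sum_jg_j^\top(\mu(u)-a^*)\le2\theta\Big\|\sum_jg_j\Big\|\le2m\sqrt T+2\Psi.$$

Substitute $\hat g_j=g_j+\epsilon_j$ in Lemma 1, and use $x^\top y-\|y\|_{G_J}^2\le\frac14\|x\|_{G_J^{-1}}^2$ with $x=\sum_j\epsilon_j$ and $y=\mu(u)$. This yields

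$$\sum_jg_j^\top(\mu_j-a^*)\le12\eta mT+2m\sqrt T+2\Psi+5\Gamma+\frac14\Big\|\sum_j\epsilon_j\Big\|_{G_J^{-1}}^2-\sum_j\epsilon_j^\top\mu_j.$$

The inequality holds on every sample path, so the randomness of $a^*$ causes no difficulty. The last sum has mean zero, and $\mathbf E[\ell_t^\top a_t]=\mathbf E[\ell_t^\top\mu_j]$ for $t\in B_j$. By Lemmas 2 and 3, the learner's expected regret against $a^*$ is at most

$$12\eta mT+\frac{751mH}{\eta}+2m\sqrt T+352\,\mathbf E[\Psi].$$

Substituting $\eta$, using $H\ge\log2$, and adding the two learners proves the theorem. $\square$

### 4.3 Algorithm for finite action sets

For finite $\mathcal A$ we absorb the noise with the entropy. Let $\operatorname{clip}(x)=\max\{-1,\min\{1,x\}\}$. Estimate the block loss of action $a$ by

$$f_j(a)=\frac1\eta\sum_{t\in B_j}\operatorname{clip}\big(\eta y_t\,a^\top S_j^{-1}a_t\big)-\eta d\,\|a\|_{S_j^{-1}}^2,$$

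and denote its error by $\varepsilon_j(a)=f_j(a)-g_j^\top a$.

**Lemma 4.** *For every $\eta>0$ and $a\in\mathcal A$,*

$$\mathbf E\big[\exp(\eta\varepsilon_j(a))\mid\mathcal F_j\big]\le1,\qquad\mathbf E\Big[\exp\Big(-\eta\varepsilon_j(a)-2\eta^2d\|a\|_{S_j^{-1}}^2\Big)\,\Big|\,\mathcal F_j\Big]\le1.$$

Let $D'(p,q)=\frac12\|\mu(p)-\mu(q)\|_M^2$ if $\rho=m$, and $D'(p,q)=\mathrm{KL}(p\|q)$ otherwise. Set

$$D=\frac1\eta\mathrm{KL}+4\eta d\,D_{\rm ld}+\lambda D',\qquad\eta=\sqrt{\frac{\log(5K/\zeta)}{mT}},\qquad\lambda=\frac12\sqrt{\frac{dT}{\rho}}.$$

Each learner starts from the equal mixture $p_1$ of $\pi$ and the uniform distribution. It updates by

$$p_{j+1}=\operatorname*{argmin}_p\big\{\mathbf E_p[f_j]+D(p,p_j)\big\},\tag{7}$$

where $p$ ranges over all distributions on $\mathcal A$. The minimizer has full support, because the entropy term has infinite slope at the boundary of the simplex. Appendix B derives Theorem 3 from Lemma 4.

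## 5 Lower Bounds

The proof of Theorem 2 adapts the block construction of [16, 24]. Each block receives an independent random sign, which the player cannot learn before the block ends. We scale the blocks according to $b_k$ and assign them cyclically to $r$ coordinates. The details are in Appendix C. With $b_k=d$ for all $k$, the resulting bound is $\Omega(\min\{T,\sqrt{rdT}\})$.

With noisy observations, low rank cannot reduce the factor $m$ in the first term of Theorem 1. Appendix C of [16] gives i.i.d. losses on the hypercube that force expected regret $\Omega(\min\{T,m\sqrt T\})$ against the action with the best mean. In our model, this instance is a constant loss vector observed with noise, so it has rank one. Consequently, with noisy observations and $d\mid T$, the minimax regret on the hypercube over sequences of rank at most $r$ is

$$\tilde\Theta\Big(\min\Big\{T,\sqrt{(m^2+rd)T}\Big\}\Big).$$

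## 6 Conclusion

We obtained a worst-case delay term for linear bandits that is optimal up to a constant, and showed that it adapts to the rank and variation of the losses. For sets of $2^{O(m)}$ actions, the whole worst-case bound is tight up to a constant.

The factor $\sqrt{\log(\mathrm em/r)}$ between Theorems 1 and 2 remains. We have not addressed the logarithm in the first term of Theorem 1, which also appears in the known bounds without delay. Our updates are convex programs of size polynomial in $K$ and $m$ when the action set is listed explicitly. Unlike [16], we do not claim polynomial running time from a linear optimization oracle alone. Such an implementation, and rank adaptation under round-dependent delays, are natural next steps.

## References

[1] M. Baghi. Pooling and drift in delayed bandits. arXiv:2609.01761, 2026.

[2] Y. Bar-On and Y. Mansour. Non-stochastic bandits with evolving observations. *ALT*, 2025.

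[3] S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

[4] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

[5] N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora. Delay and cooperation in nonstochastic bandits. *COLT*, 2016.

[6] C.-K. Chiang et al. Online optimization with gradual variations. *COLT*, 2012.

[7] V. Dani, S. Kakade, and T. Hayes. The price of bandit information for online optimization. *NeurIPS*, 2008.

[8] S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.

[9] E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, and M. Zhang. Optimal learning in games with arbitrary delays: best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773, 2026.

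[10] G. Flaspohler et al. Online learning with optimism and delay. *ICML*, 2021.

[11] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.

[12] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[13] E. Hazan, T. Koren, R. Livni, and Y. Mansour. Online learning with low rank experts. *COLT*, 2016.

[14] D. van der Hoeven, L. Zierahn, T. Lancewicki, A. Rosenberg, and N. Cesa-Bianchi. A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. *COLT*, 2023. Extended version by Zierahn et al., *JMLR*, 2025.

[15] J. Huang, Y. Dai, and L. Huang. Banker online mirror descent: a universal approach for delayed online bandit learning. *ICML*, 2023.

[16] S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Delay and cooperation in nonstochastic linear bandits. *NeurIPS*, 2020.

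[17] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[18] T. Koren and R. Livni. Affine-invariant online optimization and the low-rank experts problem. *NeurIPS*, 2017.

[19] S. Masoudian, J. Zimmert, and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. *NeurIPS*, 2022.

[20] F. Orabona and D. Pál. Scale-free online learning. *Theoret. Comput. Sci.*, 2018.

[21] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

[22] O. Schlisselberg, M. Zhang, and Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.

[23] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.

[24] M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inform. Theory*, 2002.

[25] J. Zimmert and T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.

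[26] J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

Write $x=\mu(u)$. The distribution $p_{J+1}$ is never played, so within this proof we redefine it to be $u$. Since $\hat g_0=0$ and $\mu_{J+1}=x$, summation by parts gives

$$\sum_{j=1}^J\hat g_j^\top(\mu_j-x)=\sum_{j=1}^J(\hat g_j+w_j)^\top(\mu_{j+1}-x)+\sum_{j=1}^Jw_j^\top(\mu_j-\mu_{j+1}).\tag{8}$$

Apply (6) to Step 3. For $j=J$ it still holds, because both sides vanish. Bounding $\operatorname{tr}(S_j^{-1}S_{j+1})$ by (5), we obtain

$$\begin{aligned}(\hat g_j+w_j)^\top(\mu_{j+1}-x)\le{}&D_j(u,p_j)-D_j(u,p_{j+1})-\tfrac12\|\mu_j-\mu_{j+1}\|_{V_j}^2\\&+4\eta dm-2\eta d\operatorname{tr}\big(S_j^{-1}S(u)\big).\end{aligned}\tag{9}$$

For $h=\mu_j-\mu_{j+1}$ and any $z$, we have $z^\top h\le2\|z\|$ and $(w_j-z)^\top h\le\frac12\|w_j-z\|_{V_j^{-1}}^2+\frac12\|h\|_{V_j}^2$. Thus $w_j^\top h-\frac12\|h\|_{V_j}^2\le\gamma_j$. By (9), the left-hand side of (8) is therefore at most

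$$\sum_j\big(D_j(u,p_j)-D_j(u,p_{j+1})\big)+\Gamma+4\eta mT-2\operatorname{tr}\big((G_J-G_0)S(u)\big).\tag{10}$$

With $V_0=0$, the first sum in (10) is at most

$$4\eta d\,D_{\rm ld}(u,\pi)+\frac12\sum_j\|x-\mu_j\|_{V_j-V_{j-1}}^2.$$

We bound the contributions of the two parts of $V_j$ to this sum separately.

*The part $G_j$.* Since $\mu_j\mu_j^\top\preceq S_j$, we have $\frac12\|x-\mu_j\|_{S_j^{-1}}^2\le\|x\|_{S_j^{-1}}^2+1$. Also $G_0=\eta TS_1^{-1}$. So this part contributes at most $\|x\|_{G_J}^2+2\eta T$.

*The part $Q_j$.* We have $\|x-\mu_j\|_M^2\le4m$ and $|z^\top(x-\mu_j)|\le2\|z\|$. So this part contributes at most $4\Gamma$.

Finally, $S(u)\succeq xx^\top$ and (4) give $\operatorname{tr}((G_J-G_0)S(u))\ge\|x\|_{G_J}^2-\eta mT$. Substituting these bounds into (10) proves the lemma. $\square$

### A.2 Proof of Lemma 2

Given the past and $\ell_t$, the vector $y_tS_j^{-1}a_t$ has mean $\ell_t$ and second-moment matrix at most $S_j^{-1}$. So $\epsilon_j$ is a sum of $d$ bounded martingale differences, and

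$$\mathbf E[\epsilon_j\mid\mathcal F_j]=0,\qquad\mathbf E[\epsilon_j\epsilon_j^\top\mid\mathcal F_j]\preceq dS_j^{-1}=\frac{G_j-G_{j-1}}{\eta}.$$

The matrix $G_j$ is $\mathcal F_j$-measurable. By concavity of $\log\det$,

$$\mathbf E[N]\le\frac1\eta\,\mathbf E\sum_j\operatorname{tr}\big(G_j^{-1}(G_j-G_{j-1})\big)\le\frac1\eta\,\mathbf E\log\frac{\det G_J}{\det G_0}.$$

From $S_j^{-1}\preceq M/\alpha$ and $dJ\le T$ we get $G_J\preceq(1+1/\alpha)G_0$. Since $1+1/\alpha\le2+T/m^2$, it follows that $\mathbf E[N]\le mH/\eta$.

Next let $E_j=\sum_{i\le j}\epsilon_i$. Both $E_{j-1}$ and $G_j$ are $\mathcal F_j$-measurable, and $G_j\succeq G_{j-1}$. Hence

$$\mathbf E\|E_j\|_{G_j^{-1}}^2\le\mathbf E\|E_{j-1}\|_{G_{j-1}^{-1}}^2+\mathbf E\|\epsilon_j\|_{G_j^{-1}}^2.$$

Summing over $j$ completes the proof. $\square$

### A.3 Proof of Lemma 3

Fix $\mathcal I\subseteq[J]$, a subspace $W$ of dimension $r$, and any $\tau>0$ with

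$$\tau^2\ge\sum_{j\notin\mathcal I}\Big(\kappa(r)\|\delta_j\|^2+m\operatorname{dist}(\delta_j,W)^2\Big).\tag{11}$$

For $j\notin\mathcal I$ we have $\|\delta_j\|\le\tau$, because either $\kappa(r)\ge1$ or $W=\{0\}$. We will show that

$$\Gamma\le2\sum_{j\in\mathcal I}\|\delta_j\|+70\tau+150N.\tag{12}$$

Both claims then follow by restricting a minimizer of (2) to the learner's blocks and taking the infimum over $\tau$.

Write $w_j=\delta_j+\xi_j$, where $\xi_j=\epsilon_j-\epsilon_{j-1}$ and $\epsilon_0=0$. Put $\nu_j=\|\xi_j\|_{V_j^{-1}}^2$. Since $V_j\succeq G_j\succeq G_{j-1}$, we have $\sum_j\nu_j\le4N$. We divide the indices into three groups.

**Initial and exceptional indices.** Let $i\in[J]$ be the largest index with $\sum_{j<i}\gamma_j\le\tau$. Taking $z=\delta_j$ in Step 4 gives $\gamma_j\le2\|\delta_j\|+\nu_j/2$. Applying this to $j=i$ and to $j\in\mathcal I$, we obtain

$$\sum_{j\le i\ \text{or}\ j\in\mathcal I}\gamma_j\le3\tau+2\sum_{j\in\mathcal I}\|\delta_j\|+2N.\tag{13}$$

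Let $\mathcal J=\{j>i:j\notin\mathcal I\}$ be the set of remaining indices. For $j\in\mathcal J$, Step 5 and the choice of $i$ give $V_j\succeq\tau M/m$.

Let $v_j$ be a point of $W$ nearest to $\delta_j$, so that $\|v_j\|\le2\|\delta_j\|$. By (4) and (11),

$$\sum_{j\in\mathcal J}\|w_j-v_j\|_{V_j^{-1}}^2\le\sum_{j\in\mathcal J}\Big(\frac{2m}{\tau}\operatorname{dist}(\delta_j,W)^2+2\nu_j\Big)\le2\tau+8N.\tag{14}$$

Define $U=\frac r\tau\sum_{j\in\mathcal J}v_jv_j^\top$, with pseudoinverse $U^+$. This matrix is used only in the analysis. It has rank at most $r$, and its range contains $v_j$ for every $j\in\mathcal J$. Therefore

$$\|v_j\|_{(V_j+U)^{-1}}^2\le v_j^\top U^+v_j,\qquad\sum_{j\in\mathcal J}v_j^\top U^+v_j\le\tau.\tag{15}$$

**Small gaps.** Call $j\in\mathcal J$ *small* if

$$\gamma_j\le18\max\Big\{\|w_j-v_j\|_{V_j^{-1}}^2,\ v_j^\top U^+v_j\Big\},$$

and *large* otherwise. By (14) and (15),

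$$\sum_{j\ \text{small}}\gamma_j\le54\tau+144N.\tag{16}$$

**Large gaps.** Let $j$ be large. Then $\gamma_j>0$, and $v_j$ is feasible in the definition of $z_j$. Thus

$$0<\|z_j\|\le\|v_j\|\le2\|\delta_j\|.$$

In particular, there are no large indices when $r=0$, so assume $r\ge1$. Put $s_j=\gamma_j/\|z_j\|$. Taking $z=z_j$ in the definition of $\gamma_j$ gives $\gamma_j\le2\|z_j\|+\gamma_j/36$, so $s_j\le3$.

The triangle inequality gives

$$\|z_j\|_{V_j^{-1}}\ge\sqrt{2\gamma_j}-\sqrt{\gamma_j/18}\ge\sqrt{\gamma_j}.\tag{17}$$

Using (15) and the fact that $j$ is large, it also gives

$$\|z_j\|_{(V_j+U)^{-1}}\le\|z_j-w_j\|_{V_j^{-1}}+\|w_j-v_j\|_{V_j^{-1}}+\|v_j\|_{(V_j+U)^{-1}}\le3\sqrt{\frac{\gamma_j}{18}}=\sqrt{\frac{\gamma_j}{2}}.\tag{18}$$

For positive definite $V$, consider the potential

$$F(V)=\log\det(V+U)-\log\det V=\log\det\big(I+U^{1/2}V^{-1}U^{1/2}\big).$$

It is nonnegative, and nonincreasing in the semidefinite order. Set $V_{J+1}=G_J+Q_{J+1}$. The sequence $(V_j)$ is nondecreasing, and $V_{j+1}\succeq V_j+\gamma_jz_jz_j^\top/\|z_j\|^2$ at every large index. By the matrix determinant lemma, (17) and (18),

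$$F(V_j)-F(V_{j+1})\ge\log\frac{1+s_j^2}{1+s_j^2/2}\ge\frac{s_j^2/2}{1+s_j^2}\ge\frac{s_j^2}{20}.$$

Telescoping yields $\sum_{j\text{ large}}s_j^2\le20F(\tau M/m)$.

By (4), (11) and $\kappa(r)\ge r$,

$$\operatorname{tr}\big((\tau M/m)^{-1}U\big)\le\frac{4mr}{\tau^2}\sum_{j\in\mathcal J}\|\delta_j\|^2\le4m.$$

Since $U$ has rank at most $r$, concavity of the logarithm gives

$$F(\tau M/m)\le r\log(1+4m/r)\le2\kappa(r).$$

The Cauchy–Schwarz inequality now implies

$$\sum_{j\ \text{large}}\gamma_j\le2\sum_{j\ \text{large}}s_j\|\delta_j\|\le2\sqrt{40\kappa(r)\sum_{j\in\mathcal J}\|\delta_j\|^2}\le13\tau.\tag{19}$$

Adding (13), (16) and (19) proves (12). $\square$

### A.4 Proof of Lemma 4

The function $\operatorname{clip}$ is odd, and $\exp(\operatorname{clip}(x))\le1+x+x^2$ for every real $x$. Given the past and $\ell_t$, the variable $X_t=y_ta^\top S_j^{-1}a_t$ has mean $\ell_t^\top a$ and second moment at most $\|a\|_{S_j^{-1}}^2$. Hence, for either sign,

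$$\mathbf E\Big[\exp\Big(\pm\big(\operatorname{clip}(\eta X_t)-\eta\ell_t^\top a\big)-\eta^2\|a\|_{S_j^{-1}}^2\Big)\,\Big|\,\text{past},\ell_t\Big]\le1.$$

Applying this successively to the $d$ rounds of $B_j$ gives the two inequalities. $\square$

## B Proof of Theorem 3

Fix a learner and define

$$Z_j=\log\sum_ap_j(a)\exp\Big(-\eta\varepsilon_j(a)-2\eta^2d\|a\|_{S_j^{-1}}^2\Big).$$

The variational inequality $\mathbf E_p[h]\le\mathrm{KL}(p\|q)+\log\mathbf E_q[\mathrm e^h]$, followed by (5), gives

$$-\mathbf E_{p_{j+1}}[\varepsilon_j]\le\frac{\mathrm{KL}(p_{j+1}\|p_j)+Z_j}{\eta}+4\eta d\,D_{\rm ld}(p_{j+1},p_j)+4\eta dm.\tag{20}$$

We have $\|g_j\|\le d$. Depending on the choice of $D'$, either (4) or Pinsker's inequality gives

$$g_j^\top(\mu_j-\mu_{j+1})\le d\sqrt{2D'(p_{j+1},p_j)}\le\lambda D'(p_{j+1},p_j)+\frac{d^2}{2\lambda}.\tag{21}$$

Let $u=(1-1/J)\mathbf 1_{a^*}+p_1/J$, and decompose

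$$g_j^\top(\mu_j-\mu(u))=g_j^\top(\mu_j-\mu_{j+1})+\big(\mathbf E_{p_{j+1}}[f_j]-\mathbf E_u[f_j]\big)-\mathbf E_{p_{j+1}}[\varepsilon_j]+\mathbf E_u[\varepsilon_j].$$

Apply (6) to the update (7). Its term $-D(p_{j+1},p_j)$ cancels the divergences in (20) and (21). Therefore

$$\sum_jg_j^\top(\mu_j-\mu(u))\le D(u,p_1)+\frac{dT}{2\lambda}+4\eta mT+\frac1\eta\sum_jZ_j+\max_a\sum_j\varepsilon_j(a).\tag{22}$$

We have $p_1(a)\ge1/(2K)$, $S_1\succeq S(\pi)/2$ and $S(u)\succeq S_1/J$. Together with (4), these imply

$$\mathrm{KL}(u\|p_1)\le\log(2K),\qquad D_{\rm ld}(u,p_1)\le m+m\log J\le mJ,\qquad D'(u,p_1)\le2\rho.$$

Replacing $\mu(u)$ by $a^*$ in (22) costs at most $2d\le2\sqrt{\rho dT}$.

Fix $\Lambda\ge\log(5K)$. By Lemma 4 and successive conditioning, the variables $\exp(\sum_jZ_j)$ and $\exp(\eta\sum_j\varepsilon_j(a))$ have expectation at most one. By Markov's inequality, each exceeds $\mathrm e^\Lambda$ with probability at most $\mathrm e^{-\Lambda}$. The Azuma–Hoeffding inequality bounds the sum of $\ell_t^\top(a_t-\mu_j)$ over the rounds of both learners by $\sqrt{2T\Lambda}$, with the same failure probability.

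In total there are $2(K+1)+1\le5K$ bad events. Adding the two learners and substituting $\lambda$, we find that with probability at least $1-5K\mathrm e^{-\Lambda}$,

$$R_T\le\frac{6\Lambda}{\eta}+16\eta mT+\sqrt{2T\Lambda}+8\sqrt{\rho dT}.\tag{23}$$

Taking $\Lambda=\log(5K/\zeta)$ and $\eta=\sqrt{\Lambda/(mT)}$ proves the first claim.

For the second claim, fix $\eta=\sqrt{\log(5K)/(mT)}$. For every $x\ge0$, inequality (23) holds with $\Lambda=\log(5K)+x$ except with probability $\mathrm e^{-x}$. Integrating this tail gives the bound in expectation. $\square$

## C Proof of Theorem 2

On the hypercube, $\|\cdot\|$ is the $\ell_1$ norm. Set $b_k=0$ for $k>n$, let $e_i$ be the standard basis vectors, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. We use two random loss sequences, both with noiseless observations.

**First sequence.** Let $\ell_t=\sigma_1b_1e_1/d$ in odd blocks and $\ell_t=0$ in even blocks. Then $\|\Delta_1\|=b_1$, and $\Delta_k=0$ for $2\le k\le n$. Every round has nonnegative regret, and the actions in the first block are independent of $\sigma_1$. So the expected regret $A_1$ is at least $b_1$.

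**Second sequence.** Let $i(k)\in[r]$ be congruent to $k$ modulo $r$. In block $k$, set

$$\ell_t=\frac{\sigma_kb_{k+2}}{2d}\,e_{i(k)}.$$

The rank is at most $r$, and $\|\Delta_k\|\le(b_{k+2}+b_k)/2\le b_k$. The actions in block $k$ are independent of $\sigma_k$, so the player's expected loss is zero.

Khintchine's inequality states that $\mathbf E|\sum_k\sigma_kx_k|\ge(\sum_kx_k^2/2)^{1/2}$ [23]. It shows that the expected regret is

$$A_2=\mathbf E\Big\|\sum_kL_k\Big\|_1\ge\frac1{2\sqrt2}\sum_{i=1}^rc_i,\qquad\text{where}\quad c_i=\Big(\sum_{q\ge0}b_{i+qr+2}^2\Big)^{1/2}.$$

Since $(b_k)$ is nonincreasing, we have $c_i\ge b_{i+2}$ and

$$c_i^2\ge\sum_{q\ge1}b_{qr+2}^2\ge\frac1r\sum_{k\ge r+2}b_k^2.$$

It follows that

$$\sum_{k\le r}b_k\le2b_1+\sum_ic_i,\qquad\sqrt{r\sum_{k\ge r+2}b_k^2}\le\sum_ic_i.$$

Also $\sqrt r\,b_{r+1}\le\sum_{k\le r}b_k$. Hence

$$\beta\le4b_1+3\sum_ic_i\le4A_1+6\sqrt2A_2\le13\max\{A_1,A_2\}.$$

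Some realization of the signs in one of the two constructions therefore forces expected regret at least $\beta/13$.

For the last assertion of the theorem, take $\mathcal I=[\min\{r,n\}]$ in (2), and let $W$ be an $r$-dimensional subspace containing the losses. $\square$
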